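# A Critical Horizon for Replanning in Averaged Optimal Control with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a probability distribution on the dynamics concentrates at the true system, the value function of the averaged control problem converges linearly in the Wasserstein distance. We determine how far this extends to the closed loop in which the averaged problem is solved exactly at each sampling time, with the distribution held fixed. We consider Lipschitz control-affine systems with a compact convex control set, Lipschitz costs that are strongly convex in the control, and a $C^1$ value function. If the model errors share a concave modulus of continuity $\omega$, the regret tends to zero, uniformly in the sampling times, whenever the horizon satisfies

$$T\le T_\omega:=\liminf_{r\to0}\int_{r^2}^{r}\frac{d\rho}{\omega(\rho)}.$$

For every longer horizon this fails for a three-dimensional integrator and unbiased distributions on three models, although replanning with any one of the three is nearly optimal. For $\omega(r)=\lambda r\log(1/r)$ the threshold is $\lambda T=\log2$. Below it, on a class of convex integrator problems, the exact worst-case convergence exponent is $2(2-e^{\lambda T})/(1+e^{\lambda T})$.

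## I. Introduction

Many model-based Reinforcement Learning (RL) algorithms describe their knowledge of the environment by a probability distribution $\pi$ on dynamics, which we call a *belief*. They choose controls by minimizing the cost averaged over $\pi$. Often this is done by Model Predictive Control (MPC): the agent applies the beginning of its plan, observes the state and plans again [1], [2]. The belief is typically updated between episodes.

Pesare, Palladino and Falcone [3], working in the framework of [4], proved that the averaged value function satisfies $\|V_\pi-V\|_\infty\le C\,W_1(\pi,\delta_f)$, where $f$ is the true dynamics and $V$ its value function. The linear quadratic case is treated in [5]. The constant in [3] involves the Lipschitz constant of $f$, but no regularity of the other models. These only belong to a compact set of continuous functions, so they share some modulus of continuity $\omega$, which may be arbitrarily poor.

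We ask whether the same freedom is available for the MPC loop, which is one of the motivations given in [3]. Under the hypotheses (H1)–(H3) below, our answer is the following: *replanning is asymptotically optimal, for all problems and uniformly in the sampling times, if and only if $T\le T_\omega$.* Here $T_\omega$ is the time that the equation $\dot\rho=\omega(\rho)$ needs to turn a small number into its square root. Beyond this horizon, an arbitrarily accurate belief can hold the system $\dot x=u$ behind a wall that does not exist. The failure is caused by averaging, since each model in our example is safe when used alone. For log-Lipschitz errors and convex integrator problems we also find the exact convergence exponent.

The closest positive results concern MPC with a single model. Angelov, Domínguez Corella and Veliov [6] estimate the error of shrinking-horizon MPC for twice differentiable data under metric subregularity. Suboptimality bounds for a Lipschitz surrogate in discrete time are given in [7], [8], and the role of Lipschitz constants in model-based RL is studied in [9]. The classical examples of nonrobust MPC [10] use state or terminal constraints, which are absent here. Our mechanism is closer to the time-inconsistent planning of Strotz [11]. The positive results adapt the comparison method of Giaquinta and Giusti [12] for nondifferentiable functionals, together with Campanato's dyadic argument [13]. To our knowledge, the critical horizon, the exponent and the counterexample are new.

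Section II describes the setting, and Section III contains the main results. Section IV compares them with single models and with uniformly Lipschitz models. Section V lists some open questions.

## II. Problem formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the sup norm. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It is subadditive, and $\omega(r)/r$ is nonincreasing. It is *Osgood* if $\int_0^1d\rho/\omega(\rho)=\infty$. Its *critical horizon* is

$$T_\omega:=\liminf_{r\to0}\int_{r^2}^{r}\frac{d\rho}{\omega(\rho)}\in[0,\infty].$$

Note that $T_\omega<\infty$ implies $\omega(r)/r\to\infty$ as $r\to0$.

The log-Lipschitz modulus $\omega_\lambda$ equals $\lambda r\log(1/r)$ for $r\le1/e$ and $\lambda/e$ afterwards. Its critical horizon is $(\log2)/\lambda$. Hence $T_\omega=\infty$ if $\omega/\omega_1\to0$ at the origin, and $T_\omega=0$ if $\omega/\omega_1\to\infty$.

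We use Bihari's inequality [14]. If $d\ge0$ is continuous, $0<A_0\le A$ and $d(t)\le A_0+\int_s^t\omega(d)$ for $t\ge s$, then

$$d(t)\le A\quad\text{whenever}\quad t-s\le\int_{A_0}^{A}\frac{d\rho}{\omega(\rho)}.\tag{1}$$

### A. Problem A: the true system

Let $\mathcal U_s$ be the set of measurable controls $u:[s,T]\to U$. For the solution $x^f$ of $\dot x=f(x,u)$ starting from $x$ at time $s$, set

$$J_{s,x}[u]=\int_s^T\ell(x^f(t),u(t))\,dt+h(x^f(T)),\qquad V(s,x)=\inf_{u\in\mathcal U_s}J_{s,x}[u].$$

Our hypotheses are the following.

- **(H1)** $U\subset\mathbb R^m$ is compact and convex. The map $f:\mathbb R^n\times U\to\mathbb R^n$ is affine in $u$ and $L_f$-Lipschitz in $x$.
- **(H2)** $\ell$ is continuous, $\ell$ and $h$ are Lipschitz in $x$ uniformly in $u$, and $\ell(x,\cdot)-\frac\mu2|\cdot|^2$ is convex for some $\mu>0$ and all $x$.
- **(H3)** $V\in C^1([0,T]\times\mathbb R^n)$.

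By dynamic programming, the continuous function $E(t,x,v)=\ell(x,v)+\partial_tV(t,x)+\nabla V(t,x)\cdot f(x,v)$ is nonnegative. By the chain rule,

$$J_{s,x}[u]-V(s,x)=\int_s^TE(t,x^f(t),u(t))\,dt.\tag{2}$$

An *integrator problem* has $f(x,u)=u$, $\ell=\frac12|u|^2$ and a convex $h\in C^2$ with bounded Hessian. Its compact convex control set contains $-\nabla h(\mathbb R^n)$ and a neighbourhood of $0$. The optimal control from $(s,x)$ is then the constant $u^*$ solving $u^*=-\nabla h(x+(T-s)u^*)$. Indeed, expanding the cost at $u^*$ gives

$$\tfrac12\int_s^T|u-u^*|^2dt\le J_{s,x}[u]-V(s,x)\le C\int_s^T|u-u^*|^2dt.\tag{3}$$

The implicit function theorem gives (H3).

The *test problem* is the integrator problem with

$$n=3,\qquad U=[-4,4]^3,\qquad h(x)=\sqrt{1+x_2^2}-x_3 .$$

Here $u^*=(0,w^*,1)$. If $x_2<0$, the optimal final value $z$ of the second coordinate lies in $[x_2,0)$, with $w^*=|z|/\sqrt{1+z^2}$ and $|x_2|=|z|+(T-s)w^*$. Therefore

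$$0<w^*\le\min\{1,|x_2|\}\ \text{ if }x_2<0,\qquad w^*\ge\frac{|x_2|}{2+T}\ \text{ if }-1\le x_2<0.\tag{4}$$

### B. Problem B: the averaged problem

Let $X_\omega$ be the set of models $g=f+b$ such that $b$ is affine in $u$,

$$\|b\|_\infty\le1,\qquad|b(x,u)-b(y,u)|\le\omega(|x-y|),$$

and $\dot x=g(x,u)$ has a unique solution $x^g$ for every control and initial datum. Uniqueness is automatic when $b$ has some Osgood modulus, for instance when it is Lipschitz.

A *belief* is a probability measure $\pi$ on a subset of $X_\omega$ that is compact in the sup norm. Its Wasserstein distance from the true dynamics is $W_1(\pi,\delta_f)=\int\|g-f\|_\infty d\pi(g)$. It is *unbiased* if $\int g\,d\pi(g)=f$. Set

$$J_{\pi,s,x}[u]=\int\Big[\int_s^T\ell(x^g(t),u(t))\,dt+h(x^g(T))\Big]d\pi(g),$$

and let $V_\pi(s,x)$ be its infimum. A minimizer is called a *plan* from $(s,x)$.

Plans exist. If $g_j\to g$ uniformly and $u_j\to u$ weakly in $L^2$, the trajectories converge uniformly, by the Arzelà–Ascoli theorem, the affine dependence on $u$ and uniqueness. Thus the bracket above is continuous in $g$ and, by convexity, weakly lower semicontinuous in $u$. Fatou's lemma and the weak compactness of $\mathcal U_s$ give a minimizer.

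As in [3], Gronwall's lemma gives

$$|x^g(t)-x^f(t)|\le e^{L_fT}(t-s)\|g-f\|_\infty.\tag{5}$$

If $W_1(\pi,\delta_f)\le\varepsilon$, it follows that $|J_{\pi,s,x}-J_{s,x}|\le C(T-s)\varepsilon$. Hence every plan $u$ satisfies

$$|V_\pi(s,x)-V(s,x)|\le C(T-s)\varepsilon,\qquad J_{s,x}[u]-V(s,x)\le C(T-s)\varepsilon.\tag{6}$$

The constants in (6) do not depend on $\omega$.

### C. Problem C: replanning

Fix $|x_0|\le1$ and a partition $0=t_0<\dots<t_K=T$. At time $t_k$ the agent observes the true state $x(t_k)$, chooses a plan from $(t_k,x(t_k))$ and applies it to the true system until $t_{k+1}$. If $u^{\rm cl}$ is the resulting control, its *regret* is $J_{0,x_0}[u^{\rm cl}]-V(0,x_0)$.

Let $R(\pi)$ be the supremum of the regret over $x_0$, over partitions and over choices of plans. Define

$$R_\omega(\varepsilon)=\sup\{R(\pi):\ \pi\text{ is a belief on }X_\omega,\ W_1(\pi,\delta_f)\le\varepsilon\}.$$

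We study two questions.

- **(A)** For which $\omega$ and $T$ does $R_\omega(\varepsilon)\to0$ as $\varepsilon\to0$?
- **(B)** When it does, is the linear rate in (6) preserved?

All true and predicted trajectories arising in Problem C, under any control, stay in a fixed ball and have bounded speed. Constants $C$ may depend on Problem A, on $\omega$ and on fixed auxiliary parameters. They never depend on $\pi$, $\varepsilon$ or the partition.

## III. Main Results

For a control $u\in\mathcal U_s$, let $\bar u_r$ be its mean on $[s,s+r]$, and write

$$\|u\|_r^2=\frac1r\int_s^{s+r}|u|^2dt,\qquad \operatorname{osc}(r)=\|u-\bar u_r\|_r .$$

If $r'/2\le r\le r'$, then $|\bar u_r-\bar u_{r'}|\le\sqrt2\operatorname{osc}(r')$. Summing over dyadic scales gives, for $\alpha>0$,

$$\operatorname{osc}(r)\le Ar^\alpha\ \text{ for all }r\le r_1\quad\Longrightarrow\quad\|u-\bar u_{r_1}\|_r\le C_\alpha Ar_1^\alpha\ \text{ for all }r\le r_1.\tag{7}$$

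**Theorem III.1 (Convergence up to the critical horizon).** *Assume (H1)–(H3). If $T\le T_\omega$, then $R_\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Fix $0<S<S'<T$.

*STEP 1: Separation of trajectories.* Every model has modulus $\hat\omega(r)=\omega(r)+L_fr$, and $T_{\hat\omega}=T_\omega$. Indeed, both horizons are infinite if $\omega(r)/r$ is bounded, and otherwise $\hat\omega/\omega\to1$ at $0$.

The function $k(\xi)=e^{-\xi}/\hat\omega(e^{-\xi})$ is nonincreasing. Since $S'<T_{\hat\omega}$, we have $\int_j^{2j}k\ge S'$ for large $j$. In particular $jk(j)\ge S'$, so

$$\hat\omega(r)\le Cr\log(1/r)\quad\text{for small }r.\tag{8}$$

Choose $\alpha\in(0,\frac12)$ with $\frac{1-2\alpha}{1+\alpha}S'>S$. The interval $[(1+\alpha)j,(2-\alpha)j]$ is an initial part of $[(1+\alpha)j,2(1+\alpha)j]$, of relative length $\frac{1-2\alpha}{1+\alpha}$. By monotonicity, the integral of $k$ over it exceeds $S$ for large $j$. With $r=e^{-j}$, this reads

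$$\int_{r^{2-\alpha}}^{r^{1+\alpha}}\frac{d\rho}{\hat\omega(\rho)}>S\quad\text{for small }r.\tag{9}$$

*STEP 2: Regularity of plans.* Let $u$ be a plan from $(s,x)$ with $T-s\le S$, and let $r\le T-s$ be small. Let $\tilde u$ equal $\bar u_r$ on $I=[s,s+r]$ and $u$ afterwards.

For any model $g$, the trajectories of $u$ and $\tilde u$ stay within $Cr$ of $x$ on $I$. Since $g$ is affine in the control, $\int_Ig(x,u)\,dt=\int_Ig(x,\tilde u)\,dt$. By (8), the distance between the two trajectories at time $s+r$ is therefore at most

$$2r\,\hat\omega(Cr)\le r^{2-\alpha}.$$

By (1) and (9), it stays at most $r^{1+\alpha}$ until time $T$.

Strong convexity and Jensen's inequality give

$$\int_I[\ell(x,u)-\ell(x,\tilde u)]\,dt\ge\tfrac\mu2\,r\operatorname{osc}(r)^2 .$$

Since $u$ is optimal,

$$0\ge J_{\pi,s,x}[u]-J_{\pi,s,x}[\tilde u]\ge\tfrac\mu2\,r\operatorname{osc}(r)^2-Cr^2-Cr^{1+\alpha}.$$

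Hence $\operatorname{osc}(r)\le Cr^{\alpha/2}$. As $U$ is bounded, this holds for all $r\le T-s$.

*STEP 3: The regret.* For a plan $u$ from $(s,x)$, let $m(r)$ be the mean of $E(t,x^f(t),u(t))$ over $[s,s+r]$. By (2), a step of length $r$ contributes $r\,m(r)$ to the regret. Put $r_*=\sqrt\varepsilon$. By (2) and (6), $m(r)\le C\sqrt\varepsilon$ whenever $r\ge r_*$.

Suppose that $r<r_*\le T-s\le S$. By Step 2 and (7), both $\|u-\bar u_{r_*}\|_r$ and $\|u-\bar u_{r_*}\|_{r_*}$ are at most $Cr_*^{\alpha/2}$. The function $E$ is bounded and uniformly continuous on the relevant compact set. So $m(r)$ and $m(r_*)$ both differ from $E(s,x,\bar u_{r_*})$ by $o(1)$, uniformly as $\varepsilon\to0$. Thus $m(r)=o(1)$.

The remaining steps lie in $[0,T-S+r_*]$ or in $[T-r_*,T]$. We conclude that

$$\limsup_{\varepsilon\to0}R_\omega(\varepsilon)\le(T-S)\max E,$$

where the maximum is over a compact set independent of $S$. Now let $S\uparrow T$. ∎

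Step 2 explains the definition of $T_\omega$. A detour of duration $r$ costs about $r$ and displaces the predicted states by about $r^2$. It can pay off only if the models have time to amplify $r^2$ into $r$. We now build beliefs for which it does.

Consider the test problem. Fix $\sigma,p\in(0,1]$, $c\in(0,\frac12)$, $a_0>0$ and an Osgood modulus $\psi$ with $\sup\psi+a_0\le1$. Define

$$\beta(y)=\tfrac12\operatorname{sgn}(y)\,\psi(2|y|),\qquad\phi(z)=\min\{a_0,(-\sigma-z)^+\},$$

$$g_\pm(x,u)=u+\big(\beta(x_1)\pm\phi(x_2),\ 0,\ \pm c\beta(x_1)\big),\qquad g_0(x,u)=u-\big(\beta(x_1),0,0\big),$$

$$\pi=(1-p)\delta_f+\tfrac p4\delta_{g_+}+\tfrac p4\delta_{g_-}+\tfrac p2\delta_{g_0}.\tag{10}$$

This belief is unbiased, and $W_1(\pi,\delta_f)\le p(\sup\psi+a_0)$. Moreover,

$$|\beta(y)-\beta(y')|\le\psi(|y-y'|).\tag{11}$$

This follows from subadditivity when $y$ and $y'$ have the same sign, and from concavity otherwise.

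The models belong to $X_\omega$ as soon as

$$\psi\le(1-2c)\omega\qquad\text{and}\qquad a_0\le c\,\omega(a_0).\tag{12}$$

Indeed, the second condition gives $\min\{a_0,\rho\}\le c\,\omega(\rho)$ for all $\rho$. The errors then have modulus at most $(1+c)\psi+c\omega\le\omega$.

**Theorem III.2 (A wall created by the belief).** *Consider the test problem with the belief (10). Let $M=80/(pc)$. Suppose that, for some $0<a\le\min\{a_0,\sigma^2\}$,*

$$\theta:=\frac{4a}\sigma+\int_{a^2/\sigma}^{M\sigma a}\frac{d\rho}{\psi(\rho)}<T .$$

*Then, for every sufficiently fine partition and every choice of plans, the closed loop from $x_0=(0,-\sigma,0)$ satisfies $x_2(t)\le-\sigma$ on $[0,T-\theta]$. Its regret is at least*

$$\frac{(T-\theta)\,\sigma^2}{2(2+T)^2}.$$

*Proof.* In Steps 1–3 we consider a starting point $(s,x)$ with $s\le T-\theta$, $x_1=0$ and $x_2\le-\sigma$.

*STEP 1: Reduction of Problem B.* The second coordinate $z(t)=x_2+\int_s^tu_2$ is the same for all models. Let $y_\pm$ be the first coordinate under $g_\pm$. Then

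$$J_{\pi,s,x}[u]=J_{s,x}[u]-\frac{pc}4\int_s^T\big(\beta(y_+)-\beta(y_-)\big)\,dt .$$

Define $D$ and $G$ by

$$\dot D=\psi(D)+2\phi(z),\qquad D(s)=0,\qquad G[u_2]=\int_s^T\psi(D)\,dt .$$

By (11) and subadditivity, $d=(|y_+-y_-|-D)^+$ satisfies $\dot d\le\psi(d)$ almost everywhere, with $d(s)=0$. Since $\psi$ is Osgood, $d\equiv0$. Consequently $\beta(y_+)-\beta(y_-)\le\psi(D)$.

If $u_1\equiv0$, then $y_\pm=\pm D/2$ and equality holds. Any other $u_1$ also strictly increases $J_{s,x}$. So every plan has $u_1\equiv0$, and for such controls

$$J_{\pi,s,x}[u]=J_{s,x}[u]-\frac{pc}4\,G[u_2].\tag{13}$$

*STEP 2: A detour is profitable.* Assume that $x_2\ge-2\sigma$, and put $r=a/\sigma$. Modify the true optimal control $(0,w^*,1)$ by taking

$$u_2=w^*-3\sigma\ \text{ on }[s,s+2r],\qquad u_2=w^*+3\sigma\ \text{ on }(s+2r,s+4r].$$

This control is admissible by (4). It leaves the true endpoint unchanged, so its true cost is $V(s,x)+18\sigma a$.

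By (4), $u_2\le-\sigma$ on $[s,s+2r]$. Hence $\phi(z)\ge a$ on $[s+r,s+2r]$, and $D(s+2r)\ge a^2/\sigma$. For $t\ge s+2r$, the function

$$Y(t)=\frac{a^2}\sigma+\int_{s+2r}^t\psi(D)$$

satisfies $Y\le D$, and therefore $\dot Y\ge\psi(Y)$. Since $T-s\ge\theta$, we get $Y(T)\ge M\sigma a$. Using $a\le\sigma^2$, we find $G[u_2]\ge(M-1)\sigma a$.

As $\frac{pc}4(M-1)\ge19$, (13) gives $V_\pi(s,x)\le V(s,x)-\sigma a$. Since $J_{s,x}\ge V(s,x)$, every plan from $(s,x)$ satisfies

$$\frac{pc}4\,G[u_2]\ge\sigma a.\tag{14}$$

*STEP 3: No plan crosses the wall at once.* Let $\tau\le\sigma/4$, and suppose that a plan has $z(t')>-\sigma$ at some $t'\le s+\tau$. Since $|u_2|\le4$, we have $x_2\ge-2\sigma$, so (14) applies.

We claim that $z>-\sigma$ on $[t',T]$. Otherwise $t'$ lies in an interval with $z=-\sigma$ at both ends and $z>-\sigma$ inside. Setting $u_2=0$ on that interval leaves $\phi(z(\cdot))$ and $z(T)$ unchanged and strictly lowers the running cost. By (13), this contradicts optimality.

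Thus $\dot D=\psi(D)$ on $[t',T]$, while $D(t')\le\tau(\sup\psi+2a_0)\le2\tau$. By (1) and the Osgood condition, $G[u_2]\le D(T)$ tends to $0$ with $\tau$, uniformly in $s$, $x$ and the plan. This contradicts (14) for small $\tau$. So there is $\tau_0>0$, independent of $(s,x)$, such that every plan keeps $z(t)\le-\sigma$ for $t\le s+\tau_0$.

*STEP 4: The closed loop.* Take a partition with mesh at most $\tau_0$. By Steps 1 and 3 and induction, the true state satisfies $x_1=0$ and $x_2\le-\sigma$ on $[0,T-\theta]$. The mean of $u_2^{\rm cl}$ on this interval is therefore nonpositive. By (3) and Jensen's inequality, the regret is at least $\frac12(T-\theta)(w^*)^2$, with $w^*$ computed at $(0,x_0)$. Finally, $w^*\ge\sigma/(2+T)$ by (4). ∎

In this example the planner pays to separate its predicted trajectories, because it expects the separation to be rewarded later. Each observation resets the separation to zero, so it pays again.

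To obtain Lipschitz models from a given $\omega$, we choose $p=1$, $a_0=a$ and

$$\psi(\rho)=(1-2c)\min\Big\{\omega(\rho),\ \frac{\omega(\rho_0)}{\rho_0}\rho,\ \omega(\rho_1)\Big\},\qquad\rho_0=\frac{a^2}\sigma,\quad\rho_1=M\sigma a.\tag{15}$$

This is a Lipschitz modulus, equal to $(1-2c)\omega$ on $[\rho_0,\rho_1]$. If $T_\omega<\infty$, then (12) holds for small $a$. We have

$$W_1(\pi,\delta_f)\le\omega(M\sigma a)+a,\qquad\theta=\frac{4a}\sigma+\frac1{1-2c}\int_{a^2/\sigma}^{M\sigma a}\frac{d\rho}{\omega(\rho)}.\tag{16}$$

**Corollary III.3 (Failure beyond the critical horizon).** *If $T>T_\omega$, the test problem satisfies*

$$R_\omega(\varepsilon)\ge\frac{T-T_\omega}{2(2+T)^2}\qquad\text{for every }\varepsilon>0.$$

*This remains true if the supremum is restricted to unbiased beliefs on three Lipschitz models of the form $u+b(x)$.*

*Proof.* Use (15) with $\sigma=1$, and let $a\to0$ along a sequence realizing the lower limit that defines $T_\omega$. Since

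$$\int_a^{Ma}\frac{d\rho}{\omega(\rho)}\le\frac{Ma}{\omega(a)}\to0,$$

(16) gives $W_1(\pi,\delta_f)\to0$ and $\theta\to T_\omega/(1-2c)$. Apply Theorem III.2 for small $c$, and then let $c\to0$. ∎

Theorem III.1 and Corollary III.3 answer question (A). The next result shows that the answer to (B) is negative and measures the loss.

**Theorem III.4 (The exact exponent).** *Let $\omega=\omega_\lambda$ with $0<\lambda T\le\log2$, and set*

$$\gamma=\frac{2\,(2-e^{\lambda T})}{1+e^{\lambda T}}\in[0,1).$$

*Fix $\eta>0$. Every integrator problem satisfies $R_\omega(\varepsilon)\le\varepsilon^{\gamma-\eta}$ for small $\varepsilon$. The test problem also satisfies $R_\omega(\varepsilon)\ge\varepsilon^{\gamma+\eta}$ for small $\varepsilon$.*

*Proof.*

*STEP 1: The lower bound.* Fix $\zeta\in(\gamma/2,1/2)$, and use (15) with $a=\varepsilon/2$ and $\sigma=a^\zeta$. By (16), $W_1(\pi,\delta_f)\le\varepsilon$ for small $\varepsilon$, and

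$$\theta\longrightarrow\frac1{(1-2c)\lambda}\log\frac{2-\zeta}{1+\zeta}.$$

The condition $\zeta>\gamma/2$ is equivalent to $\frac{2-\zeta}{1+\zeta}<e^{\lambda T}$. So the limit is less than $T$ for small $c$, and Theorem III.2 gives $R_\omega(\varepsilon)\ge\varepsilon^{2\zeta}/C$. Take $\zeta$ close to $\gamma/2$.

*STEP 2: A finer oscillation bound.* The upper bound is trivial if $\gamma=0$, so assume $\kappa:=e^{-\lambda T}>\frac12$. Fix $0<q<2\kappa-1$. Choose $\vartheta\in(0,1)$ so that

$$\nu:=\kappa-1+\vartheta^2(\kappa-q)>0,$$

and define $r_0$ by $e^{-\lambda r_0}=\vartheta$. We have $\omega(\rho)\le C\rho^\vartheta$. For bounded $A_0$, inequality (1) takes the form

$$d(t)\le C\,A_0^{\exp(-\lambda(t-s))}.\tag{17}$$

Let $u$ be a plan from $(s,x)$, and let $r\le r_1:=\min\{r_0,T-s\}$. Define $I$ and $\tilde u$ as in the proof of Theorem III.1. Put $\Delta=r\operatorname{osc}(r)$, which we may assume positive. Then $\int_I|u-\bar u_r|\,dt\le\Delta\le Cr$.

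For a model $g=f+b$, write $b(y,v)=b(y,0)+B(y)v$. Since $U$ contains a neighbourhood of $0$, the matrix $B$ is bounded and has modulus $C\omega$. On $I$, the trajectories of $u$ and $\tilde u$ satisfy

$$\frac d{dt}(x^g-\tilde x^g)=\big(\mathrm{Id}+B(\tilde x^g)\big)(u-\bar u_r)+b(x^g,u)-b(\tilde x^g,u).$$

By (17), their distance $d$ is at most $C\Delta^\vartheta$ on $I$. Now integrate over $I$. Since $\int_I(\mathrm{Id}+B(x))(u-\bar u_r)\,dt=0$,

$$d(s+r)\le C\Delta\,\omega(Cr)+r\,\omega(C\Delta^\vartheta)\le Cr\Delta^{\vartheta^2}.$$

Also $d(s+r)\le2r\|b\|_\infty$, because $u$ and $\tilde u$ have the same integral over $I$. Interpolating between the two bounds and applying (17) on $[s+r,T]$, we get

$$d(T)\le C\,r^\kappa\,\|b\|_\infty^q\,\Delta^{\vartheta^2(\kappa-q)}.$$

The optimality of $u$ and Jensen's inequality now give

$$\tfrac12\,r\operatorname{osc}(r)^2\le C\,r^\kappa\varepsilon^q\Delta^{\vartheta^2(\kappa-q)}.$$

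Substituting $r=\Delta/\operatorname{osc}(r)$ yields

$$\operatorname{osc}(r)^{1+\kappa}\le C\varepsilon^q\Delta^\nu\le C\varepsilon^qr^\nu.\tag{18}$$

*STEP 3: The upper bound.* Let $u^*$ be the true optimal control from $(s,x)$. For $r_1\le r\le T-s$, (3) and (6) give

$$\|u-u^*\|_r^2\le C\varepsilon\,\frac{T-s}{r_1}\le C\varepsilon .$$

In particular $|\bar u_{r_1}-u^*|\le C\sqrt\varepsilon$. For $r<r_1$, (7) and (18) give $\|u-\bar u_{r_1}\|_r\le C\varepsilon^{q/(1+\kappa)}$. Since $2q<1+\kappa$, in both cases

$$\|u-u^*\|_r^2\le C\varepsilon^{2q/(1+\kappa)}.$$

Apply (2) and (3) to the control equal to $u$ on $[s,s+r]$ and to $u^*$ afterwards. As $E\ge0$,

$$\int_s^{s+r}E(t,x^f,u)\,dt\le Cr\|u-u^*\|_r^2 .$$

Summing over the partition gives $R_\omega(\varepsilon)\le C\varepsilon^{2q/(1+\kappa)}$. The exponent tends to $\gamma$ as $q\uparrow2\kappa-1$. ∎

### A. A case study: beliefs with a fixed finite support

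In Corollary III.3 the models change with $\varepsilon$. If they may be Osgood rather than Lipschitz, it is enough to change their weights.

**Corollary III.5.** *Let $\omega$ be Osgood and $T>T_\omega$. For the test problem there are three fixed models $g_+,g_-,g_0\in X_\omega$ with the following property. For every $p\in(0,1]$, the belief (10) satisfies $\|V_\pi-V\|_\infty\le Cp$, but its regret from $(0,-1,0)$ is at least*

$$\frac{T-T_\omega}{4(2+T)^2}$$

*for every partition whose mesh is small enough, depending on $p$.*

*Proof.* Choose $c$ with $T_\omega/(1-2c)<(T+T_\omega)/2$. Take $\sigma=1$, $\psi=(1-2c)\min\{\omega,\frac12\}$ and $a_0\le\frac12$ satisfying (12). These choices fix the models, and (6) gives the first assertion.

Given $p$, let $a\to0$ as in the proof of Corollary III.3. Then $\theta\to T_\omega/(1-2c)$, and Theorem III.2 applies. ∎

For instance, a modulus equal to $r\log(1/r)\log\log(1/r)$ near $0$ is Osgood and has $T_\omega=0$. With it, the corollary applies on every horizon, however close to one the probability $1-p$ of the true model is.

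## IV. Analytical Tests

We check that the counterexample needs both averaging and the absence of a common Lipschitz bound. In this section the constants $C$ depend only on Problem A.

Both upper bounds use the standard telescoping argument of MPC. Let $W_1(\pi,\delta_f)\le\varepsilon$, and suppose that along the closed loop

$$\int_{t_k}^{t_{k+1}}\ell\,dt+V_\pi(t_{k+1},x(t_{k+1}))\le V_\pi(t_k,x(t_k))+A\varepsilon\,(t_{k+1}-t_k).\tag{19}$$

Summing over $k$ and using (6) gives $R(\pi)\le(AT+C)\varepsilon$.

### A. Test 1: a single model

**Proposition IV.1.** *In the test problem, for any horizon and any modulus, every model $g(x,u)=u+b(x)$ in $X_\omega$ satisfies $R(\delta_g)\le C\|b\|_\infty$.*

*Proof.* Write $V_g=V_{\delta_g}$. The problem is autonomous, with bounded running cost and speed and with Lipschitz $h$. Truncating or extending controls shows that $V_g$ is $C$-Lipschitz in time.

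Let $d=|x-y|$. If $d\le T-s$, the model can be steered from $x$ to $y$ along the segment at unit speed, using a control of norm at most $2$. Hence

$$V_g(s,x)\le2d+V_g(s+d,y)\le V_g(s,y)+Cd .$$

If $d>T-s$, the same bound follows by comparing both values with $h$. So $V_g$ is also $C$-Lipschitz in space.

A single model satisfies the dynamic programming principle. Together with (5), this gives (19) with $A=C$ and $\varepsilon=\|b\|_\infty$. ∎

For the beliefs of Corollary III.3, the open-loop plan is therefore asymptotically optimal, and so is replanning with any one model in the support. Replanning with the mean model is exactly optimal. Replanning with the averaged cost keeps a regret of order one.

### B. Test 2: a common Lipschitz bound

**Proposition IV.2.** *Assume (H1) and (H2). If every model in the support of $\pi$ is $\Lambda$-Lipschitz in $x$, then $R(\pi)\le Ce^{\Lambda T}W_1(\pi,\delta_f)$.*

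*The exponential rate is sharp. In the test problem, let $\omega(r)=\Lambda r$ with $\Lambda=\lambda\log(1/\varepsilon)$ and $\lambda>0$ fixed. As $\varepsilon\to0$, we have $R_\omega(\varepsilon)=\varepsilon^{1-\lambda T+o(1)}$ if $\lambda T\le1$, while $R_\omega(\varepsilon)$ stays bounded away from zero if $\lambda T>1$.*

*Proof.* Use the tail of the plan made at $t_k$ as a competitor from $(t_{k+1},x(t_{k+1}))$. Under each model, its cost is $Ce^{\Lambda T}$-Lipschitz in the starting point. Together with (5), this gives (19) with $A=Ce^{\Lambda T}$, which proves the upper bounds.

For the lower bounds, use (15). Condition (12) holds once $c\Lambda\ge1$.

If $\lambda T\le1$, take $a=\varepsilon/2$ and $\sigma=a^\zeta$ with $1-\lambda T<2\zeta<1$. By (16), $W_1(\pi,\delta_f)\le\varepsilon$ for small $\varepsilon$, and $\theta\to\frac{1-2\zeta}{(1-2c)\lambda}$. This limit is less than $T$ for small $c$. Theorem III.2 gives regret at least $\varepsilon^{2\zeta}/C_\zeta$, and $2\zeta$ can be arbitrarily close to $1-\lambda T$.

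If $\lambda T>1$, take $\sigma=1$ and $a=\varepsilon/(M\Lambda+1)$. Then $W_1(\pi,\delta_f)\le\varepsilon$ and $\theta\to\frac1{(1-2c)\lambda}$, which is less than $T$ for small $c$. Theorem III.2 applies again. ∎

## V. Conclusions

The value function estimate of [3] holds for every modulus of continuity and every horizon. Under (H1)–(H3), the corresponding convergence of the replanning loop is guaranteed, uniformly in the sampling times, exactly when $T\le T_\omega$. For log-Lipschitz errors and integrator problems, the worst-case exponent decreases from $1$ to $0$ as $\lambda T$ increases from $0$ to $\log2$. Accuracy of an ensemble in the sup norm is thus not enough to justify frequent replanning. Lipschitz constants that grow only logarithmically with the accuracy can already destroy convergence.

Several questions remain open. We have proved the exact exponent only for integrator problems, and our counterexample uses three state variables. We do not know the correct threshold without (H3). Finally, our agent solves Problem B exactly and keeps its belief fixed during the episode, so inexact planning and updates within the episode require a separate analysis.
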